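# Smoothing-based Optimization: A Proof by Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the growth theorem of Leordeanu and Hebert. The theorem states that the Gaussian smoothing of a non-negative function does not decrease when either the mean or the scale of the Gaussian is replaced by its weighted estimate, provided that this estimate is defined. Our proof exchanges two points between the old and the new Gaussian. The normalizing constants cancel, and the ratio of the new value to the old one becomes the expectation of $e^u$ for a random variable $u$ of mean zero. One application of $e^u \geq 1+u$ then gives either conclusion. The proof uses no derivatives, logarithms or divergences, and it has no counterpart of the maximization step in the known proof by Expectation-Maximization.

## 1. Introduction

Many methods for maximizing a non-negative function keep a Gaussian guess about the location of the optimum, and refit this Gaussian using the values of the function as weights. Smoothing-based optimization, introduced by Leordeanu and Hebert [10], is one of them. It rests on the theorem that the exact updates of the mean and of the scale are growth transformations [3, 8] for the smoothed function: neither update can decrease it.

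The two updates are treated separately in [10]. The mean is handled by a tangent bound for the exponential, followed by a computation with quadratic forms. For the scale, the authors sketch an argument by contradiction that differentiates both the smoothed function and the update map, and ends with the Cauchy-Schwarz inequality.

The simplest earlier proof that we know comes from Expectation-Maximization (EM) [6]. Dayan and Hinton [5] applied the EM argument to expected rewards. It has since been developed for Gaussians by Akimoto et al. [1], and for exponential families by Akimoto and Ollivier [2, Theorem 12] and by Wang, Sharifi and Fazlyab [12]. It has two steps. Jensen's inequality gives a lower bound on the logarithm of the objective, and a second argument shows that the update improves this bound.

We prove the theorem with one inequality and no intermediate bound, assuming only that the update in question is defined. The complete proof is in Appendix A. We first describe the observations behind it.

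## 2. Motivation

The proof combines two known ideas, one from Monte Carlo sampling and one from estimation. Our contribution is their combination, which we have not seen used to prove a growth theorem. In this section $f$ is the function to be maximized, $g$ is the current Gaussian density and $h$ is the updated one.

### 2.1. Exchanging two points

We want to compare $\int hf$ with $\int gf$. The natural quantity to study is the ratio $h(x)/g(x)$. When the scale changes, this ratio contains a quotient of normalizing constants, which has to be weighed against the change in the exponent. This is what makes the scale harder than the mean.

Consider instead two points, and compare $h(x)g(y)$ with $g(x)h(y)$. Each product contains each normalizing constant once, so the constants cancel in the quotient. The extra point does not change the objective, because $\int g(y)\,dy=1$.

We take this device from the exchange algorithm of Murray, Ghahramani and MacKay [11], where an auxiliary sample removes unknown constants from an acceptance ratio. The same cancellation occurs in the swap move of parallel tempering [7].

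### 2.2. Matching a moment

Each update makes $h$ agree in one moment with the density proportional to $gf$. The mean update matches the expectation of $x$, and the scale update matches the expected squared distance from the current mean. This reading of the updates is standard for exponential families [2, 12], where it is used to identify the maximizer of a weighted log-likelihood.

Here it has a more direct use. The exponent produced by the exchange is linear in the difference between the values of the matched statistic at $x$ and at $y$. The update rule therefore says that this exponent has mean zero.

## 3. Algorithm

Let $g(x;\mu,\sigma)$ be the Gaussian density on $\mathbb{R}^n$ with mean $\mu$ and covariance $\sigma^2I$, where $\sigma>0$. We write $(\mu,\sigma)$ and $(\mu',\sigma')$ for the iterates called $(\mu^{(t)},\sigma^{(t)})$ and $(\mu^{(t+1)},\sigma^{(t+1)})$ in [10].

**Theorem 1** (Leordeanu and Hebert [10]): Let $f:\mathbb{R}^n\to[0,\infty)$ be measurable, with scale space function

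$$F(\mu,\sigma)=\int g(x;\mu,\sigma)f(x)\,dx .$$

Fix $(\mu,\sigma)$ with $0<F(\mu,\sigma)<\infty$, put $g(x)=g(x;\mu,\sigma)$, and consider the update rules

1. $\displaystyle \mu'=\frac{\int x\,g(x)f(x)\,dx}{\int g(x)f(x)\,dx}$,

2. $\displaystyle \sigma'=\sqrt{\frac1n\,\frac{\int \|x-\mu\|^2 g(x)f(x)\,dx}{\int g(x)f(x)\,dx}}$.

Then:

a) $F(\mu',\sigma)\geq F(\mu,\sigma)$ whenever $\mu'$ is defined.

b) $F(\mu,\sigma')\geq F(\mu,\sigma)$ whenever $\sigma'$ is defined.

The proof is given in Appendix A.

Here "defined" means that the integral in the numerator converges absolutely. This condition and $0<F(\mu,\sigma)<\infty$ are implicit in [10], since the rules have no meaning without them. The function $f$ may be discontinuous or unbounded, it may vanish on large sets, and the updated value of $F$ may be $+\infty$. We always have $\sigma'>0$, because $gf$ has positive integral and $\|x-\mu\|^2$ vanishes at only one point.

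The algorithm of [10] estimates the integrals from samples and applies both rules at once. Its authors point out that Theorem 1 does not cover a simultaneous step. For exact integrals, one more exchange covers it.

**Theorem 2:** In the setting of Theorem 1, suppose that both $\mu'$ and $\sigma'$ are defined. Then $F(\mu',\sigma')\geq F(\mu,\sigma)$, with equality only if $(\mu',\sigma')=(\mu,\sigma)$.

The proof is given in Appendix B. We include this theorem as a further use of the method. It can also be obtained by EM, and monotonicity of simultaneous updates of the mean and a full covariance matrix is studied in [1, Section 5.1]. Neither theorem asserts monotonicity for the sampled updates.

Our proof is most closely related to the EM proof, which is also known to explain Gaussian Mean Shift [4]. For comparison, here is the EM proof of Theorem 1 in the shortest form we know. Let $X$ have density $gf/\int gf$, and put $L=\log(h/g)$. The first step is Jensen's inequality:

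$$\log\frac{\int hf}{\int gf}=\log \mathbb{E}\,e^{L(X)}\geq \mathbb{E}\,L(X).$$

The second step is to show that $\mathbb{E}\,L(X)\geq0$. This can be done in one of three ways:

- Prove that the update maximizes the weighted log-likelihood $\mathbb{E}\log h(X)$.
- Use moment matching to identify $\mathbb{E}\,L(X)$ with the Kullback-Leibler divergence $\mathrm{KL}(h\,\|\,g)$, and apply Gibbs' inequality. See [9] for this view of EM.
- Evaluate $\mathbb{E}\,L(X)$ from the normalized Gaussian densities. It equals $\|\mu'-\mu\|^2/(2\sigma^2)$ in case a, and $\frac n2(r-1-\log r)$ with $r=\sigma'^2/\sigma^2$ in case b. Then use $\log r\leq r-1$.

The exchange removes the second step. Both proofs rely on the convexity of the exponential, and the relation between them is easy to state. Our exponent is $L(X)-L(Y)$, where $Y$ is an independent point with density $h$. Applying Jensen's inequality separately to $e^{L(X)}$ and to $e^{-L(Y)}$ gives back the two steps of EM. When the two factors are kept together, $\mathbb{E}\,L(X)$ cancels, so neither its value nor its sign is needed. The longer route does give an explicit lower bound on the gain, which Theorem 1 does not ask for.

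## 4. Examples

Two examples in closed form illustrate the proof and the statement. In both we take $n=1$ and start from $(\mu,\sigma)=(0,1)$.

### 4.1. An Exponential Function

Let $f(x)=e^{ax}$, so that $F(\mu,\sigma)=e^{a\mu+a^2\sigma^2/2}$. The weighted point $X$ is normal with mean $a$ and variance $1$. Hence $\mu'=a$ and $\sigma'^2=1+a^2$.

For the mean update, the exponent of the exchange is $u=a(X-Y)$, which is normal with mean $0$ and variance $2a^2$. Thus $\mathbb{E}\,e^u=e^{a^2}=F(a,1)/F(0,1)$.

For the scale update, it is $u=c(X^2-Y^2)$ with $c=a^2/(2+2a^2)$, and

$$\mathbb{E}\,e^u=\mathbb{E}\,e^{cX^2}\;\mathbb{E}\,e^{-cY^2}=\sigma' e^{a^4/2}\cdot\frac1{\sigma'}=\frac{F(0,\sigma')}{F(0,1)} .$$

### 4.2. Centering the Scale Update

In the statement in [10], the center in rule 2 carries no time index. The proof and the algorithm there use the current mean, as we do. Conclusion b would be false with the updated mean as the center.

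To see this, let $f(x)=e^{-(x-2)^2/2}$. Then $X$ is normal with mean $1$ and variance $1/2$, and

$$F(0,\sigma)=(1+\sigma^2)^{-1/2}\,e^{-2/(1+\sigma^2)}$$

is strictly increasing for $0<\sigma^2<3$. Rule 2 gives $\sigma'^2=3/2$, which increases $F$. Centering at $\mu'$ would give $1/2$, which decreases it.

## 5. Conclusions

Both conclusions of the growth theorem of [10] follow from the fact that $\mathbb{E}\,e^u\geq1$ when $\mathbb{E}\,u=0$. An exchange of two points puts the growth factor in this form, and the update rules supply the zero mean. A third point extends the argument to the exact simultaneous update. Convergence of the iterates and the effect of sampling error are separate questions, which we have not addressed.

## 6. Appendix

### 6.1. Appendix A: Proof of Theorem 1, Conclusions a and b

Let $h$ be the updated density: $g(\cdot\,;\mu',\sigma)$ in case a, and $g(\cdot\,;\mu,\sigma')$ in case b. Comparing exponents gives

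$$h(x)g(y)=g(x)h(y)\,e^{u(x,y)}, \tag{1}$$

where

$$u(x,y)=\begin{cases}\dfrac{(\mu'-\mu)^T(x-y)}{\sigma^2} & \text{in case a},\\[3mm] \left(\dfrac1{2\sigma^2}-\dfrac1{2\sigma'^2}\right)\left(\|x-\mu\|^2-\|y-\mu\|^2\right) & \text{in case b}.\end{cases}$$

Let $X$ and $Y$ be independent, with densities $gf/F(\mu,\sigma)$ and $h$. In case a, rule 1 says that $\mathbb{E}X=\mu'=\mathbb{E}Y$. In case b, rule 2 says that $\mathbb{E}\|X-\mu\|^2=n\sigma'^2=\mathbb{E}\|Y-\mu\|^2$. In either case $u(X,Y)$ is integrable with mean zero.

Multiply (1) by $f(x)/F(\mu,\sigma)$ and integrate both non-negative sides over $x$ and $y$. Since $\int g=1$ and $e^u\geq 1+u$,

$$\frac{\int h(x)f(x)\,dx}{F(\mu,\sigma)}=\mathbb{E}\,e^{u(X,Y)}\geq 1+\mathbb{E}\,u(X,Y)=1. \qquad\blacksquare$$

### 6.2. Appendix B: Proof of Theorem 2

Keep $h$, $u$, $X$ and $Y$ from case b, and let $k=g(\cdot\,;\mu',\sigma')$. The identity of case a, taken at scale $\sigma'$, reads

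$$k(x)h(z)=h(x)k(z)\,e^{v(x,z)},\qquad v(x,z)=\frac{(\mu'-\mu)^T(x-z)}{\sigma'^2}.$$

Multiplying by $g(y)$ and using (1), we obtain

$$k(x)g(y)h(z)=g(x)h(y)k(z)\,e^{u(x,y)+v(x,z)}. \tag{2}$$

Let $Z$ have density $k$ and be independent of $(X,Y)$. We already know that $\mathbb{E}\,u(X,Y)=0$. Also $\mathbb{E}\,v(X,Z)=0$, because $\mathbb{E}X=\mu'=\mathbb{E}Z$. Multiply (2) by $f(x)/F(\mu,\sigma)$ and integrate over all three variables:

$$\frac{F(\mu',\sigma')}{F(\mu,\sigma)}=\mathbb{E}\,e^{u(X,Y)+v(X,Z)}\geq1 .$$

Since $e^w>1+w$ for $w\neq0$, equality forces $u(X,Y)+v(X,Z)=0$ almost surely. The triple $(X,Y,Z)$ has a density, so the polynomial $u(x,y)+v(x,z)$ then vanishes on a set of positive measure, and hence identically. Its dependence on $y$ gives $\sigma'=\sigma$, and its dependence on $z$ gives $\mu'=\mu$. $\blacksquare$
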